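\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universally Robust Estimation for Local Distribution Shifts\\ without a Persistent Property}
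\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for unsupervised domain adaptation usually assume that some part of the distribution, such as $P(y|x)$ or $P(x|y)$, is shared by the training and test data, at least within each segment of the population. We determine when this assumption can be dropped. The test distribution may be any square-integrable reweighting $w(x,y)$ of the training distribution. We require only that $w$ is not tailored to the task: the regression function is random, and $w$ is fixed before it is drawn. For binary labels and any law of the task, the optimal test predictor can be learned under every such shift, without test labels, if and only if the task is \emph{rough}: on each set of positive measure, it has probability zero of lying in any given reproducing kernel Hilbert space. The same criterion holds for Gaussian process tasks in regression and multi-class classification. For a rough task, one set of pseudo-labels computed from the training data corrects every shift. For Gaussian process regression we find the minimax error for the test mean, up to constants, for every kernel, design and pair of sample sizes. With smoothness $\beta$ in dimension $d$, $n$ training examples and $m$ unlabeled test examples, it is $n^{-(d-2\beta)/(2d+4\beta)}+m^{-(d-2\beta)/(2d)}$ if $\beta<d/2$. It decays logarithmically if $\beta=d/2$ and does not decay if $\beta>d/2$.
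\end{abstract}

\section{Introduction}
A deployed model serves many segments of a population, and its training data can be biased differently in each. \citet{wr24} formalize this as \emph{local distribution shift}. They start from the accepted premise that the training distribution $P$ and the test distribution $Q$ must share a \emph{persistent property}, and they weaken it by asking for covariate shift or label shift only inside each segment. Their multiply robust estimator then has a generalization bound on each segment, which includes the error of that segment's estimated importance weights.

Three difficulties remain. The analyst must know (1) the right segments and (2) the type of shift in each, and (3) the two types must not occur together. The last condition fails as soon as the chance of answering a survey depends on both the respondent's features and the answer. Finer segments make the assumption more credible. When every point is its own segment, every reweighting of $P$ is a local label shift and nothing is left to persist. It is natural to ask whether adaptation is still possible in this limit.

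For a worst-case pair $(P,Q)$ it is not, since the features under any shift can be reproduced by a pure covariate shift. That imitation, however, is built from the regression function of $P$, down to its finest details. We study sampling biases that lack this knowledge. The shift is an arbitrary function $w(x,y)$, and the task is then drawn at random. The fine details of the task now act as a randomized experiment. If the shift favors positive examples in some region, the test features there are slightly denser wherever the regression function happens to be slightly larger. We determine exactly when this signal suffices and, for regression, how much information it carries.

We make three contributions.
\begin{itemize}
\item We give a necessary and sufficient condition for learning the optimal test predictor under every shift (Theorem~\ref{thm:main}). It covers every law of a binary task, and Gaussian process tasks for regression and multi-class classification, on a general feature space.
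\item We show that whenever adaptation is possible, it is achieved by pseudo-labels that do not depend on the shift. No weights are estimated and no shift type is specified. A randomly translated fixed task can already be random enough, and then the pseudo-labels need no prior (Corollary~\ref{cor:translate}).
\item For Gaussian process regression, we prove matching finite-sample bounds for every kernel and design, and a segment-wise generalization bound with no weight error term (Theorem~\ref{thm:finite}). For Mat\'ern-type tasks this gives sharp rates, with a transition at smoothness $d/2$ (Corollary~\ref{cor:matern}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} states the model. Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} gives the results, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendices.

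\section{Related Work}\label{sec:related}
The relevant work falls into three groups.

\textbf{Adaptation under a structured shift.} Covariate shift \citep{shimodaira} and label shift \citep{saerens,lipton} have a detailed theory; see \citet{leema} and \citet{liuguo} for recent bounds. \citet{qiu} give multiply robust risk estimators when specified conditional distributions are shared. Pseudo-labels are analyzed under covariate shift by \citet{wang} and \citet{weill}. Joint shifts have been identified by assuming that $w$ involves few features \citep{chen} or is an exponential tilt \citep{maity}. Products $w=u(x)v(y)$, called factorizable joint shifts \citep{he}, are already unidentifiable in the worst case \citep{tasche22,tasche26}. \citet{bendavid} prove general impossibility theorems. We impose no form on $w$.

\textbf{Independent mechanisms.} Our assumption is a version of the independence of mechanisms \citep{scholkopf}. The same idea underlies ecological regression \citep{goodman,kuriwaki}, where coefficients vary across areas independently of the areas' composition. The toy example in Section~\ref{sec:setup} is essentially Goodman's argument. Our pseudo-labels resemble the solution of the representer equation for a shadow variable \citep{limiao}, with the randomness of the task in place of an observed variable. \citet{bansak} also use randomness to model shift, but their shift is a random perturbation, whereas ours can be systematic.

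\textbf{Roughness and estimability.} The closest mathematical results concern spatial confounding. \citet{datta} show that, under a condition on the cross-covariance, the slope between two Gaussian fields is estimable when the exposure is less than $d/2$ orders smoother than the confounder. \citet{huang} gives a Cameron--Martin criterion and rates. For Gaussian regression and $w=u(x)e^{ty}$, the log density of the test features follows such a slope model. The $d/2$ gap and the use of equivalent Gaussian measures therefore have precedents there. In our problem the single slope becomes an arbitrary function of $(x,y)$, the confounder has neither a law nor any smoothness, and a binary task may have any law. \citet{steinwart} studies when Gaussian paths lie in a reproducing kernel Hilbert space (RKHS), and finds the nuclearity condition and the Mat\'ern threshold that appear below. Comparing linear estimators with lower bounds by duality follows \citet{donoho}. To our knowledge, the equivalence between adaptation and roughness and the minimax formula are new.

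\section{Problem Formulation}\label{sec:setup}
\textbf{Supervised learning with a random task.} The training features have law $\mu$ on a standard Borel space $\X$. Any segment label is part of $x$, and a \emph{segment} is any measurable set $A$ with $\mu(A)>0$. We write $|\cdot|$ for Euclidean and $\ell^2$ norms and $\norm{\cdot}_p$ for $L^p(\mu)$ norms. Integrals with no stated measure are against $\mu$. The \emph{task} $P(dx,dy)=\mu(dx)P(dy|x)$ is drawn once from a law $\Pi$, in one of two models.
\begin{itemize}
\item \emph{Model B (any binary task).} Here $y\in\{0,1\}$, and $\eta(x)=P(Y=1|x)$ is any random element of $L^2(\mu)$ with $0<\eta<1$.
\item \emph{Model G (Gaussian process task).} Here $y\in\R^k$ and $P(dy|x)=\exp\{\xi(x)^\top y-\Lambda(\xi(x))\}\pi_0(dy)$, where $\Lambda$ is finite on $\R^k$ and $0\prec\nabla^2\Lambda\preceq I$. The coordinates of $\xi$ are independent centered Gaussian processes with kernel $\kappa(x,x')=\ip{S(x)}{S(x')}$, where $S:\X\to\ell^2$ is measurable and $|S|\le1$.
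\end{itemize}
Model G includes logistic and multinomial classification. It also includes \emph{Gaussian regression}, where $Y=\xi(X)+\varepsilon$ and $\varepsilon\sim N(0,1)$.

\textbf{Arbitrary local shifts.} For a deterministic function $v(x,y)$, let $\norm v^2=\sum_y\int v(x,y)^2$ in Model B and $\norm v^2=\E\int v^2dP$ in Model G. A \emph{shift} is any deterministic measurable $w\ge0$ with $0<\norm w<\infty$. The test distribution is
\[
Q=wP/N_w,\qquad N_w=\int w\,dP .
\]
The learner knows $\mu$ and $\Pi$ but not $w$. It receives $n$ labeled examples $(X_i,Y_i)$ from $P$ and $m$ features $X_j'$ from $Q_X$, all independent given the task. It aims to learn $f_Q(x)=\E_Q[Y|X=x]$, which determines the optimal predictor on every segment. The unsubscripted $\E$ averages over the task and the samples.

Local covariate shift is the case $w=u(x)$, and local label shift is the case $w=\sum_s\one_{A_s}(x)v_s(y)$. We allow any mixture or product of the two over unknown segments, as well as shifts of neither kind.

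A toy example shows why learning can be possible. Suppose a disease has prevalence $\eta_i=\frac12+\delta s_i$ in the training data from district $i$, where the $M$ districts have equal size and the $s_i$ are independent random signs. The test population reweights healthy and sick residents by arbitrary bounded numbers $w_{i0}$ and $w_{i1}$. There are $2M$ unknowns, and only the $M$ district sizes are observed. Give every test subject in district $i$ the pseudo-label $\tY_i=\frac12+s_i/(4\delta)$. Then
\[
N_w\,\E_Q[\tY-Y]=\frac{1-4\delta^2}{8\delta M}\sum_{i=1}^M s_i(w_{i0}+w_{i1}),
\]
which is of order $1/(\delta\sqrt M)$ for every choice of weights. For a task of smoothness $\beta$ on a grid of width $h$ in dimension $d$, we have $\delta\approx h^\beta$ and $M=h^{-d}$. This suggests a transition at $\beta=d/2$.

\section{Universally Robust Estimation}\label{sec:method}
The method first constructs a pseudo-label function from the training data. It then fits a standard model to the pseudo-labeled test features in each segment of interest.

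\subsection{Stage 1: Pseudo-Labels for Every Shift}
We measure a random function $\tY$ on $\X$ by
\begin{equation}\label{eq:Delta}
\Delta(\tY)=\sup_{\norm v\le1}\E\Big|\int v(x,y)\,(\tY(x)-y)\,P(dx,dy)\Big|,
\end{equation}
where $v$ is deterministic and may take either sign. Taking $v=w\phi$ shows that $\E_Q[\phi(X)\tY(X)]$ approximates $\E_Q[\phi(X)Y]$ for each shift $w$ and bounded $\phi$ when $\Delta(\tY)$ is small. Every classification loss is affine in the one-hot label. The squared loss is affine up to a term that does not involve the predictor. So $\tY$ can replace the test labels when models are fitted or compared.

The ordinary pseudo-label $\E_P[Y|X=x]$ does not have this property. In Model G with $k=1$, let $F(x,z)$ be the mean of $w(x,Y)$ at natural parameter $z$. The test features have density proportional to $F(x,\xi(x))$, and the ordinary pseudo-label misses $N_w\E_QY$ by $\int\partial_zF$. We add to it a Gaussian field $Z$ with $\Cov(Z(x),\xi(x))=1$. By Gaussian integration by parts, the added term $\int FZ$ has the same mean as the missing term, whatever $F$ is. If $Z$ is close to white noise, the difference between them averages out over $x$. For a vector-valued $u$ we therefore use the norm
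\[
\norm u_\op=\sup_{\norm\phi_2\le1}\Big|\int\phi\,u\Big| .
\]

For Gaussian regression the construction is explicit. Treat $X_1,\dots,X_n$ as fixed, let $\mathbf K$ be their Gram matrix, and put
\[
g=(\mathbf K+I)^{-1/2}(Y_i)_{i\le n},\qquad b(x)=(\mathbf K+I)^{-1/2}(\kappa(X_i,x))_{i\le n}.
\]
The posterior mean is $\widehat\xi=b^\top g$ and the posterior variance is $\sigma^2(x)=\kappa(x,x)-|b(x)|^2$. Let $\varrho^2$ be the largest eigenvalue of the posterior covariance operator on $L^2(\mu)$. For $u\in L^4(\mu;\R^n)$ define
\begin{equation}\label{eq:J}
J(u)=\norm u_\op+\norm{u^\top b-1}_2+m^{-1/2}\norm u_4,\qquad J^*=\inf_uJ(u),\qquad \calE=\varrho+J^*.
\end{equation}
The function $J$ is convex and involves neither the labels nor the test features.

\subsection{Stage 2: Segment-Specific Models}
Let $\mathcal F$ be a separable RKHS with a measurable kernel bounded by one, and fix a radius $\nu\ge1$. This model class need not contain $\xi$ or $f_Q$. Algorithm~\ref{alg} gives the full procedure for regression.

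\begin{algorithm}[htb]
\caption{Universally Robust Estimator}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} training data, test features, kernel $\kappa$, feature law $\mu$, segments of interest.
\STATE \textbf{Step 1:} Compute $g$, $b$, $\widehat\xi$ and $\sigma^2$. Find $u$ with $J(u)\le2J^*$.
\STATE \textbf{Step 2:} Set $\tY(x)=\widehat\xi(x)+(1+\sigma^2(x))\,u(x)^\top g$.
\STATE \textbf{Step 3:} For each segment $A$, let $\widehat f^A$ minimize $\sum_{j:X_j'\in A}(\tY(X'_j)-f(X'_j))^2$ over $\norm f_{\mathcal F}\le\nu$.
\STATE \textbf{Output:} the models $\widehat f^A$, and the estimate $m^{-1}\sum_j\tY(X'_j)$ of $\E_QY$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{When Adaptation Is Possible}
A measurable feature map $\Phi:A\to\ell^2$ defines the RKHS $H_\Phi=\{\ip h{\Phi(\cdot)}:h\in\ell^2\}$. Functions are identified up to $\mu$-null sets, and the norm of a function is the least $|h|$ that represents it. Every separable RKHS of measurable functions has this form.

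\begin{definition}[Rough Task]
The task is \emph{rough} if $\Pi(\eta|_A\in H_\Phi)=0$ for every segment $A$ and every measurable $\Phi:A\to\ell^2$. In Model G, replace $\eta$ by the coordinate $\xi_1$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:main}
In Model B and in Model G, the following are equivalent.
\begin{enumerate}
\item[(i)] The task is rough.
\item[(ii)] There are pseudo-labels $\tY_n$, computed from $n$ training examples alone, with $|\tY_n|\le n^{1/4}$ and $\Delta(\tY_n)\to0$.
\item[(iii)] There is a learner such that, for every shift, $\int|\widehat f-f_Q|\,dQ_X\to0$ in probability as $n=m\to\infty$.
\item[(iv)] There is a learner with this property for every shift of the form $u(x)\exp\{t\,y_1\one_A(x)\}$.
\end{enumerate}
In Model G they are also equivalent to
\begin{enumerate}
\item[(v)] $\sum_j\sqrt{\lambda_j(A)}=\infty$ for every segment $A$, where $\lambda_j(A)$ are the eigenvalues of $\kappa$ on $L^2(A,\mu)$.
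\end{enumerate}
\end{theorem}

\begin{remark}[No intermediate case]
The shifts in (iv) combine a covariate shift with a label shift on one segment. If these can be corrected, then so can every shift. If the task is not rough, the proof shows that learning fails even when $A$ is known and $t$ takes one of two known values.
\end{remark}

\begin{remark}[Dependence and hyperparameters]
Convergence in probability survives an absolutely continuous change of measure. Hence the learner in (iii) remains consistent when $w$ is random and depends on the task, provided their joint law is absolutely continuous with respect to the product of its marginals. Finite mutual information suffices. Mixtures of rough laws are rough, so unknown hyperparameters can be given any prior supported on rough laws.
\end{remark}

The task need not contain many independent random details. A random offset between the task and the shift can be enough.

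\begin{corollary}[A Fixed Task with a Random Offset]\label{cor:translate}
Let $\mu$ be uniform on the torus $\T^d$. Fix a measurable $\eta_0:\T^d\to(0,1)$, and let $\eta=\eta_0(\cdot-\vartheta)$ with $\vartheta$ uniform. The task is rough if and only if there is no nonempty open set on which $\eta_0$ agrees almost everywhere with an absolutely convergent Fourier series. Moreover, one rule that does not depend on $\eta_0$ achieves $\Delta(\tY_n)\to0$ for every such $\eta_0$ that is H\"older continuous of some positive order.
\end{corollary}

\subsection{Finite-Sample Guarantees}
Write $R_Q[f|A]=\E_Q[(Y-f(X))^2|X\in A]$. Define the minimax error for the test mean by
\[
\mathfrak M_B=\inf_{\widehat\theta}\ \sup_{w\ge1,\ \norm w\le B}\E\big|\widehat\theta-\E_QY\big|,
\]
where the infimum is over all estimators. The condition $w\ge1$ fixes the scale of $w$ and gives $N_w\ge1$.

\begin{theorem}[Generalization Bound and Minimax Error]\label{thm:finite}
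There are universal constants $c,C,B_0>0$ such that the following hold in Gaussian regression, for every $\mu$, $\kappa$, $n$, $m$ and fixed design $X_1,\dots,X_n$.
\begin{enumerate}
\item[(a)] For every shift $w$ and every segment $A$, Algorithm~\ref{alg} satisfies
\[
\E\Big[N_w\,Q(A)\Big(R_Q[\widehat f^A|A]-\min_{\norm f_{\mathcal F}\le\nu}R_Q[f|A]\Big)\Big]\le C\nu^2\norm w\,\calE .
\]
\item[(b)] For every $B\ge B_0$ we have $c\,\calE\le\mathfrak M_B\le CB\,\calE$, and Algorithm~\ref{alg} attains the upper bound.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp Rates]\label{cor:matern}
Let $\mu$ be uniform on $\T^d$, and let $\kappa$ be stationary with Fourier coefficients $\lambda_\omega\asymp(1+|\omega|)^{-2\beta-d}$, $\omega\in\mathbb Z^d$, where $\beta>0$. In Model G the task is rough if and only if $\beta\le d/2$. In Gaussian regression with $n,m\ge2$ and fixed $B\ge B_0$,
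\[
\mathfrak M_B\asymp\calE\asymp
\begin{cases}
n^{-\frac{d-2\beta}{2(d+2\beta)}}+m^{-\frac{d-2\beta}{2d}},&\beta<d/2,\\[2pt]
1/\log\min(n,m),&\beta=d/2,\\[2pt]
1,&\beta>d/2.
\end{cases}
\]
The lower bounds hold for every design. The upper bounds hold with probability at least $1-C/n$ over a design drawn independently from $\mu$. The constants do not depend on $n$ or $m$.
\end{corollary}

\begin{remark}[Comparison with multiply robust estimation]
The bound of \citet{wr24} also concerns a ball in an RKHS. It contains the error $\norm{\widehat w_s-w_s}_1/n_s$ of the weights, which their weight estimators control when the type of shift is correctly specified. Theorem~\ref{thm:finite}(a) has no such term, and its segments need not be related to the shift. In exchange, it averages over a random task, while their bound holds for a fixed one.
\end{remark}

\begin{remark}[The role of dimension]
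For fixed $\beta$, both exponents increase to $1/2$ as $d$ grows, although the constants depend on $d$. In higher dimension the task has more independent details at each scale. The rate concerns the test mean and bounds the excess risk within a fixed ball. It is not a rate for estimating all of $f_Q$, which need not have any smoothness.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
Independence between the shift and the task can replace a persistent property exactly when the task is rough. One pseudo-label function then serves all shifts and all segments. In Gaussian regression, a linear pseudo-label is minimax for the test mean up to constants.

Independence is itself an assumption, and a covariate shift designed from the regression function can mislead our estimator. Several questions remain. Our finite-sample theory covers regression with a known kernel, so rates for classification and adaptation to the kernel are open. For non-Gaussian multi-class tasks we have no exact criterion. Our lower bounds use square-integrable weights, and the exact boundary may differ for uniformly bounded ones. We have not evaluated the method empirically.

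\begin{thebibliography}{99}\small
\bibitem[Bansak et~al.(2023)]{bansak} K. Bansak, E. Paulson, and D. Rothenh\"ausler. Learning under random distributional shifts. arXiv:2306.02948, 2023.
\bibitem[Ben-David et~al.(2010)]{bendavid} S. Ben-David, T. Lu, T. Luu, and D. P\'al. Impossibility theorems for domain adaptation. \emph{AISTATS}, 2010.
\bibitem[Chen et~al.(2022)]{chen} L. Chen, M. Zaharia, and J. Zou. Estimating and explaining model performance when both covariates and labels shift. \emph{NeurIPS}, 2022.
\bibitem[Datta and Stein(2025)]{datta} A. Datta and M. L. Stein. Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.
\bibitem[Donoho(1994)]{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
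\bibitem[Goodman(1953)]{goodman} L. A. Goodman. Ecological regressions and behavior of individuals. \emph{Amer. Sociol. Rev.}, 18, 1953.
\bibitem[He et~al.(2022)]{he} H. He, Y. Yang, and H. Wang. Domain adaptation with factorizable joint shift. arXiv:2203.02902, 2022.
\bibitem[Huang(2026)]{huang} X. Huang. The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577, 2026.
\bibitem[Kuriwaki and McCartan(2026)]{kuriwaki} S. Kuriwaki and C. McCartan. The role of confounders and linearity in ecological inference: A reassessment. arXiv:2601.07668, 2026.
\bibitem[Lee and Ma(2025)]{leema} J. Lee and C. Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, 2025.
\bibitem[Li et~al.(2021)]{limiao} W. Li, W. Miao, and E. Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776, 2021.
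\bibitem[Lipton et~al.(2018)]{lipton} Z. C. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem[Liu and Guo(2026)]{liuguo} R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
\bibitem[Maity et~al.(2023)]{maity} S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. \emph{ICLR}, 2023.
\bibitem[Nualart(2006)]{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem[Qiu et~al.(2024)]{qiu} H. Qiu, E. Tchetgen Tchetgen, and E. Dobriban. Efficient and multiply robust risk estimation under general forms of dataset shift. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Saerens et~al.(2002)]{saerens} M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. \emph{Neural Comput.}, 14, 2002.
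\bibitem[Sch\"olkopf et~al.(2012)]{scholkopf} B. Sch\"olkopf, D. Janzing, J. Peters, E. Sgouritsa, K. Zhang, and J. Mooij. On causal and anticausal learning. \emph{ICML}, 2012.
\bibitem[Shimodaira(2000)]{shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90, 2000.
\bibitem[Steinwart(2024)]{steinwart} I. Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898, 2024.
\bibitem[Tasche(2022)]{tasche22} D. Tasche. Factorizable joint shift in multinomial classification. arXiv:2207.14514, 2022.
\bibitem[Tasche(2026)]{tasche26} D. Tasche. Factorizable joint shift revisited. arXiv:2601.15036, 2026.
\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wang(2023)]{wang} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
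\bibitem[Weill and Wang(2026)]{weill} N. Weill and K. Wang. Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422, 2026.
\bibitem[Wilkins-Reeves et~al.(2024)]{wr24} S. Wilkins-Reeves, X. Chen, Q. Ma, C. Agarwal, and A. Hofleitner. Multiply robust estimation for local distribution shifts with multiple domains. \emph{ICML}, 2024. arXiv:2402.14145.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main} and Supporting Lemmas}
The letter $\gamma$ always denotes a finite or infinite sequence of independent standard normal variables.

\subsection{Supporting Lemmas}
\begin{lemma}[Analytic Functions of an RKHS]\label{lem:analytic}
Let $\Phi:A\to\ell^2$ satisfy $|\Phi|\le1$, and define the bounded feature map $\Phi^\sharp=\bigoplus_{j\ge0}2^{-j}\Phi^{\otimes j}$. Let $G(z)=\sum_\alpha G_\alpha z^\alpha$ be a power series in $k$ variables with $\sum_\alpha|G_\alpha|(2\delta)^{|\alpha|}<\infty$, where $|\alpha|$ is the total degree. If $f_1,\dots,f_k\in H_\Phi$ have norms at most $\delta$, then $G(f_1,\dots,f_k)\in H_{\Phi^\sharp}$.
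\end{lemma}
\begin{proof}
We have $\prod_{i\le j}\ip{h_i}\Phi=\ip{h_1\otimes\dots\otimes h_j}{\Phi^{\otimes j}}$. So the monomial $f^\alpha$ has norm at most $(2\delta)^{|\alpha|}$ in $H_{\Phi^\sharp}$, and the series converges absolutely in that space.
\end{proof}

\begin{lemma}[Integration by Parts]\label{lem:stein}
In Model G, write $\xi_1(x)=\ip{S(x)}\gamma$ with $\gamma$ independent of the other coordinates. Let $Z(x)=\ip{U(x)}\gamma$ with $U\in L^2(\mu;\ell^2)$, and put $c_U=\ip US$. For $\norm v<\infty$, let $F(x,z)=\int v(x,y)e^{z^\top y-\Lambda(z)}\pi_0(dy)$. Write $F$ and $F'$ for $F$ and $\partial F/\partial z_1$ evaluated at $(x,\xi(x))$. Then
\begin{align}
\E\Big|\int(FZ-c_UF')\Big|&\le\sqrt2\,\norm U_\op\norm v,\label{eq:stein1}\\
\E\Big|\int v\,\big(\partial_1\Lambda(\xi)+Z-y_1\big)\,dP\Big|&\le\big(\sqrt2\,\norm U_\op+\norm{c_U-1}_2\big)\norm v.\label{eq:stein2}
\end{align}
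\end{lemma}
\begin{proof}
We have $F'=\int v\,(y_1-\partial_1\Lambda(\xi))\,P(dy|x)$, and $Y_1$ has conditional variance at most one. By Cauchy--Schwarz, $\E\int F^2$ and $\E\int F'^2$ are both at most $\norm v^2$. Both sides of \eqref{eq:stein1} are thus continuous in $v$, so we may assume that $v$ is bounded. Then $F$ is smooth in $z$, and $F$ and $F'$ are bounded.

Condition on the other coordinates and set $V(\gamma)=\int FU\in\ell^2$. Its Gaussian divergence $\sum_j(\gamma_jV_j-\partial_jV_j)$ equals $\int(FZ-c_UF')$. The second moment of a Gaussian divergence is at most $\E|V|^2+\sum_j\E|\partial_jV|^2$ \citep[Proposition~1.3.1]{nualart}. Here $|V|^2\le\norm U_\op^2\int F^2$. Also $\partial_jV=\int F'S_jU$, so $\sum_j|\partial_jV|^2\le\norm U_\op^2\int F'^2|S|^2$. This proves \eqref{eq:stein1}. The integral in \eqref{eq:stein2} equals $\int(FZ-c_UF')+\int(c_U-1)F'$, and Cauchy--Schwarz bounds the last term.
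\end{proof}

\begin{lemma}[From the Population to a Sample]\label{lem:sample}
Suppose that $\inf\Delta(\tY)=0$ over all random functions with $\E\norm\tY_2^2<\infty$, which may depend on the task. Then (ii) holds.
\end{lemma}
\begin{proof}
By Jensen's inequality, replacing $\tY$ by its conditional mean given the task does not increase $\Delta$. By Cauchy--Schwarz, $\Delta$ is $1$-Lipschitz for the norm $(\E\norm\cdot_2^2)^{1/2}$. After truncation we therefore obtain functions $\tY^{(i)}$ of the task, each bounded by a constant, with $\Delta(\tY^{(i)})\le1/i$.

An infinite training sample determines the task almost surely, by the strong law applied to a countable generating algebra. By martingale convergence, the conditional mean of $\tY^{(i)}$ given $n$ examples converges to $\tY^{(i)}$ in the norm above. Let $\tY_n$ be this conditional mean, with $i=i_n$ increasing slowly enough, and set $\tY_n=0$ for the first few $n$.
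\end{proof}

\subsection{Roughness Implies (ii) in Model B}
For $\tY\in L^2(\Pi\otimes\mu)$, define the residual
\begin{equation}\label{eq:rho}
\rho=(\rho_0,\rho_1)=\big((1-\eta)\tY,\ \eta(\tY-1)\big)\in L^2(\mu)^2 .
\end{equation}
The integral in \eqref{eq:Delta} is $\ip v\rho$. Let $\mathcal T$ be the set of positive semidefinite operators on $L^2(\mu)^2$ with trace at most one. Then $\Delta(\tY)^2\le\sup_{T\in\mathcal T}\E\ip\rho{T\rho}$.

The set $\mathcal T$ is convex, and it is weak-$*$ compact in the dual of the compact operators. The operator $\E[\rho\otimes\rho]$ is trace class, so $\E\ip\rho{T\rho}$ is affine and weak-$*$ continuous in $T$. It is convex in $\tY$. Under these conditions the minimax theorem of \citet{fan} gives
\[
\inf_{\tY}\max_{T\in\mathcal T}\E\ip\rho{T\rho}=\max_{T\in\mathcal T}\inf_{\tY}\E\ip\rho{T\rho}.
\]
If this value is zero, Lemma~\ref{lem:sample} gives (ii). Suppose instead that the inner infimum on the right is positive for some $T$. We show that the task is not rough.

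\emph{Step 1: the task is a ratio.} Let $(t_j,e_j)$ be the eigenpairs of $T$, and put $\Phi_y(x)=(\sqrt{t_j}\,e_j(x,y))_j$ for $y=0,1$. Since $\sum_y\int|\Phi_y|^2\le1$, these maps take values in $\ell^2$ almost everywhere. We have
\[
\ip\rho{T\rho}=\Big|\int\tY\big((1-\eta)\Phi_0+\eta\Phi_1\big)-\int\eta\Phi_1\Big|^2 .
\]
As $\tY$ varies, the first integral ranges over a linear subspace of $L^2(\Pi;\ell^2)$. The second integral lies outside its closure. So some $h\in L^2(\Pi;\ell^2)$ is orthogonal to the subspace but not to $\int\eta\Phi_1$. For $v_y=\ip h{\Phi_y}$, this means that $(1-\eta)v_0+\eta v_1=0$ almost everywhere and $\E\int\eta v_1\ne0$. With $\Psi=\Phi_0-\Phi_1$, the first identity reads
\[
\eta\,\ip h\Psi=\ip h{\Phi_0}.
\]
Wherever $\ip h\Psi=0$ we have $v_0=v_1=0$. Hence $\ip h\Psi$ is a nonzero function with positive probability.

\emph{Step 2: the ratio lies locally in a fixed RKHS.} Choose a point $h^0$ in the support of the law of $h$ such that $\ip{h^0}\Psi$ is a nonzero function. For small $\delta>0$, the set $A=\{|\ip{h^0}\Psi|>4\delta|\Psi|\}$ has positive measure. On $A$ put $\Xi=4\delta\Psi/\ip{h^0}\Psi$, so that $|\Xi|\le1$. With positive probability, $z=(h-h^0)/(4\delta)$ satisfies $|z|\le1/4$. On that event,
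\[
\eta|_A=\Big\langle h,\frac{\Phi_0}{\ip{h^0}\Psi}\Big\rangle\cdot\frac1{1+\ip z\Xi}.
\]
By Lemma~\ref{lem:analytic}, the second factor lies in $H_{\Xi^\sharp}$. So $\eta|_A$ lies in the RKHS of the deterministic feature map $(\Phi_0/\ip{h^0}\Psi)\otimes\Xi^\sharp$, and the task is not rough. \qed

\subsection{Roughness Implies (v), and (v) Implies (ii), in Model G}
Suppose that $\sum_j\sqrt{\lambda_j}<\infty$, where $\lambda_j=\lambda_j(A)$. The Karhunen--Lo\`eve expansion gives
\[
\xi_1|_A=\sum_j(\lambda_j^{1/4}\gamma_j)(\lambda_j^{1/4}e_j).
\]
The first sequence is in $\ell^2$ almost surely, and the second is in $\ell^2$ at almost every $x$. So the task is not rough. This proves that (i) implies (v).

Assume (v). We claim that the convex set $\{c_U:U\in L^2(\mu;\ell^2),\ \norm U_\op\le1\}$ is dense in $L^2(\mu)$. If it is not, separation gives a nonzero $\psi$ with $\sup_U\int\psi c_U<\infty$. Choose $\delta>0$ such that $A=\{|\psi|\ge\delta\}$ is a segment. Take the singular value decomposition $\one_AS=\sum_j\sqrt{\lambda_j(A)}\,e_jh_j$, with $e_j$ orthonormal in $L^2(A,\mu)$ and $h_j$ orthonormal in $\ell^2$. The map $U=(\delta\one_A/\psi)\sum_{j\le l}e_jh_j$ has $\norm U_\op\le1$ and
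\[
\int\psi c_U=\delta\sum_{j\le l}\sqrt{\lambda_j(A)}\to\infty,
\]
a contradiction.

Approximating the constant $1/\epsilon$ and rescaling, we obtain $U$ with $\norm U_\op\le\epsilon$ and $\norm{c_U-1}_2\le\epsilon$. Apply \eqref{eq:stein2} to each of the $k$ coordinates. This gives a pseudo-label with $\Delta\le3k\epsilon$, and Lemma~\ref{lem:sample} gives (ii). \qed

\subsection{(ii) Implies (iii)}
Put $\delta_n=(\Delta(\tY_n)+n^{-1/4})^{1/2}$. Choose refining finite partitions $\mathcal A_n$ that generate the Borel sets and grow so slowly that $|\mathcal A_n|\sqrt{\delta_n}\to0$. For a cell $A$, let $q_A=Q(A)$ and $a_A=\E_Q[\one_AY]$. Let $\widehat q_A$ and $\widehat a_A$ be the test sample averages of $\one_A$ and $\one_A\tY_n$. Define $\widehat f=\widehat a_A/(\widehat q_A+\delta_n)$ on $A$.

Fix a shift $w$. By \eqref{eq:Delta} and the variance bound for an average,
\[
\E\Big[\min(N_w,1)\sum_{A\in\mathcal A_n}\big(|\widehat a_A-a_A|+|\widehat q_A-q_A|\big)\Big]\le(\norm w+2)\,|\mathcal A_n|\,\delta_n^2=o(\delta_n).
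\]
All tasks in a given model have the same null sets, so $N_w>0$ almost surely. Thus all these errors are at most $\delta_n$ with probability tending to one. On that event $q_A\le\widehat q_A+\delta_n\le q_A+2\delta_n$. Since $|a_A|^2\le q_A\E_Q|Y|^2$, every cell with $q_A>0$ satisfies
\[
q_A\Big|\frac{\widehat a_A}{\widehat q_A+\delta_n}-\frac{a_A}{q_A}\Big|\le\delta_n+\frac{2\delta_n|a_A|}{q_A+2\delta_n}\le\delta_n+\sqrt{\delta_n\E_Q|Y|^2}.
\]
Here $\E_Q|Y|^2$ is finite almost surely by Cauchy--Schwarz, because $\E\int|y|^4dP<\infty$. In Model G this holds since $\nabla\Lambda$ is Lipschitz and $Y-\nabla\Lambda(\xi(X))$ is sub-Gaussian.

Summing over the cells shows that $\widehat f-\E_Q[Y|\mathcal A_n]\to0$ in $L^1(Q_X)$, in probability. For almost every task, $\E_Q[Y|\mathcal A_n]\to f_Q$ in $L^1(Q_X)$ by martingale convergence. This proves (iii), which contains (iv). \qed

\subsection{(iv) Implies Roughness}
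Suppose that $A$ and $\Phi$ violate roughness. After shrinking $A$ and rescaling, we may assume that $|\Phi|\le1$. We first find $t>0$ such that the function
\[
G_P(x)=\log\int e^{ty_1}P(dy|x),\qquad x\in A,
\]
lies in $H_{\Phi^\sharp}$ with positive probability.

In Model B there is a finite $\delta$ such that $\eta|_A$ has norm at most $\delta$ with positive probability. Choose $t>0$ with $2\delta(e^t-1)<1$, and apply Lemma~\ref{lem:analytic} to $\log(1+(e^t-1)z)$.

In Model G take $t=1$. The function $\Lambda(z+(1,0,\dots,0))-\Lambda(z)$ is analytic near zero, so it satisfies the hypothesis of Lemma~\ref{lem:analytic} for a small $\delta$. By separability, some ball of radius $\delta/2$ in $H_\Phi$ contains $\xi_1|_A$ with positive probability. If $\xi_1'$ is an independent copy, then $(\xi_1-\xi_1')/\sqrt2$ has the law of $\xi_1$. So $\xi_1|_A$ has norm at most $\delta$ with positive probability. By independence the same holds for all coordinates at once, and the lemma applies.

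Now put $a_\gamma=\one_A\ip\gamma{\Phi^\sharp}$, a Gaussian process of bounded variance, and define
\[
w^0_\gamma=\exp\{a_\gamma(x)\},\qquad w^1_\gamma=\exp\{a_\gamma(x)+ty_1\one_A(x)\}.
\]
Their squared norms have finite mean over $\gamma$, since $a_\gamma(x)$ and $Y_1$ are sub-Gaussian uniformly in $x$. So for almost every $\gamma$ they are shifts of the form in (iv).

Suppose a learner satisfies (iv). Let $\alpha_n^i(P,\gamma)$ be the mean of $\min(1,\int|\widehat f-f_Q|dQ_X)$ for the task $P$ and the shift $w^i_\gamma$. By dominated convergence, its average over independent $P$ and $\gamma$ tends to zero. Along a subsequence, both $\alpha_n^0$ and $\alpha_n^1$ tend to zero almost everywhere. By Fubini's theorem we can fix a task $P$ for which this holds for almost every $\gamma$, and for which $G_P=\ip h{\Phi^\sharp}$ with $h\in\ell^2$.

By the Cameron--Martin theorem, $\gamma+h$ and $\gamma$ have equivalent laws. So for some $\gamma$, both $\alpha^0_n(P,\gamma+h)$ and $\alpha_n^1(P,\gamma)$ tend to zero. The shifts $w^0_{\gamma+h}$ and $w^1_\gamma$ give the same $Q_X$, with density proportional to $\exp\{a_\gamma+\one_AG_P\}$. The learner's data therefore have the same law under both. But the first shift leaves $P(y|x)$ unchanged, while the second strictly increases the conditional mean of $Y_1$ on $A$. The output cannot converge to both regression functions. This contradiction completes the proof of Theorem~\ref{thm:main}. \qed

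\section{Proof of Theorem~\ref{thm:finite}}
In this appendix $c$ and $C$ denote universal constants. Put $\zeta=\xi-\widehat\xi$. Then $g\sim N(0,I_n)$ is independent of $\zeta$, and $|b|\le1$. Since $1\le\norm{u^\top b-1}_2+\norm u_4$, we have $J^*\ge m^{-1/2}$.

\subsection{Upper Bounds}
Write $\tY=\xi+Z$, where $Z=(1+\sigma^2)u^\top g-\zeta$. Lemma~\ref{lem:stein} applies once the training noise is included in $\gamma$. The corresponding $U$ satisfies
\[
\norm U_\op\le2\norm u_\op+\varrho,\qquad c_U-1=(1+\sigma^2)(u^\top b-1).
\]
Hence $\Delta(\tY)\le C\calE$.

Let $\phi:\X\to\ell^2$ satisfy $|\phi|\le1$. Every $V\in\ell^2$ has $|V|=\sqrt{\pi/2}\,\E|\ip V{\gamma'}|$ for an independent normal sequence $\gamma'$. Applying \eqref{eq:Delta} to $v=w\ip\phi{\gamma'}$ gives
\[
\E\big[N_w\big|\E_Q[\phi(X)(\tY(X)-Y)]\big|\big]\le\sqrt{\pi/2}\,\norm w\,\Delta(\tY).
\]
Given the task and the training data, the test average of $\phi\tY$ differs from its expectation by at most $(\E_Q\tY^2/m)^{1/2}$ in mean. Two uses of Cauchy--Schwarz give
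\[
\E\big[N_w(\E_Q\tY^2)^{1/2}\big]\le(\E N_w)^{1/2}\Big(\E\int w\tY^2dP\Big)^{1/2}\le\norm w\Big(\E\int\tY^4\Big)^{1/4}\le C\norm w(1+\norm u_4).
\]
Together these bounds yield
\begin{equation}\label{eq:upper}
\E\Big[N_w\Big|\frac1m\sum_j\phi(X_j')\tY(X_j')-\E_Q[\phi(X)Y]\Big|\Big]\le C\norm w\,\calE .
\end{equation}
The case $\phi=1$ is the upper bound in (b).

For (a), let $\phi$ be $\one_A$ times the feature map of $\mathcal F$. Step 3 of Algorithm~\ref{alg} minimizes the test average of $\one_A(f^2-2\tY f)$. Its target $\E_Q[\one_A(f^2-2Yf)]$ differs from $Q(A)R_Q[f|A]$ by a term free of $f$. Uniformly over the ball, the average differs from its target by at most $\nu^2D_2+2\nu D_1$. Here $D_1$ is the deviation in \eqref{eq:upper}, and $D_2$ is the Hilbert--Schmidt deviation of the test average of $\phi\otimes\phi$. Given the task, $D_2$ has mean at most $m^{-1/2}\le\calE$. The excess of an empirical minimizer is at most twice the uniform deviation, which proves (a). \qed

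\subsection{Lower Bound}
Let $\widehat\theta$ have mean absolute error at most $M$ for all $w\ge1$ with $\norm w\le B_0$, where $B_0\ge3$ is chosen below. We show that $\varrho$, $m^{-1/2}$ and $J^*$ are each at most $CM$. Write $\theta=\E_QY$.

\emph{Step 1: $\varrho\le CM$.} Let $e$ be a unit top eigenfunction of the posterior covariance. Consider the covariate shifts $w_\pm=1+\max(\pm e,0)$. They satisfy $\norm{w_\pm}\le2$, and $\int(w_+-w_-)\zeta$ has standard deviation $\varrho$. The test features are independent of the task under both. So for one of them, $\theta=\int w\xi/\int w$ is Gaussian given all the data, with standard deviation at least $\varrho/4$. Hence $M\ge c\varrho$.

\emph{Step 2: $m^{-1/2}\le CM$.} Compare $w=2$ with $w=2+t\sign(y)$, where $t=1/(2\sqrt m)$. Given the task, the two test distributions have $\chi^2$ divergence at most $t^2$. The laws of the two test samples are thus within $1/2$ in total variation. With $\varphi$ the normal density, the two values of $\theta$ differ by
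\[
t\Cov_P(Y,\sign Y)/N_w\ge\frac{2t}3\int\varphi(\xi).
\]
Indeed, the covariance given $x$ is $2\varphi(\xi(x))$, and both conditional means increase with $\xi(x)$. Also $\E\varphi(\xi(x))\ge(4\pi)^{-1/2}$. Le Cam's two-point bound, applied given the task and the training data, gives $M\ge ct$.

\emph{Step 3: duality.} The number $J^*$ is the distance from $(0,1,0)$ to the subspace $\{(u,u^\top b,u)\}$, measured by the sum of the three norms in \eqref{eq:J}. The dual of the operator norm is the nuclear norm. The Hahn--Banach theorem therefore gives a function $\psi$ and $\R^n$-valued functions $b_1,b_2$ such that, with $\Gamma=\int b_1b_1^\top$,
\[
\psi b=b_1+b_2,\qquad \int\psi\ge J^*,\qquad\norm\psi_2\le1,\qquad\tr\Gamma^{1/2}\le1,\qquad\norm{b_2}_{4/3}\le m^{-1/2}.
\]
Changing the sign of all three where $\psi<0$, we may assume that $\psi\ge0$. Almost everywhere, $b_1(x)$ lies in the range of $\Gamma$. Using the inverse on that range, define for $\gamma\in\R^n$
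\[
a_\gamma=b_1^\top\Gamma^{-1/4}\gamma,\qquad s=|\Gamma^{-1/4}b_1|,\qquad W=1+\psi+s+(m|b_2|^2)^{1/3}.
\]
Then $\norm s_2^2=\tr\Gamma^{1/2}\le1$, and $|b_1|\le s$ because $\Gamma\preceq I$. It follows that
\begin{equation}\label{eq:W}
\norm W_2\le4,\qquad|b_2|\le\psi+s\le W,\qquad m\int|b_2|^2/W\le\int(m|b_2|^2)^{2/3}\le1 .
\end{equation}

\emph{Step 4: two random shifts.} Fix $\tau\in(0,1]$ and put $t=\tau\psi/W$. For a function $z$, let $q_{\gamma,z}=1+W\exp\{a_\gamma/W+tz\}$. Draw $\gamma\sim N(0,I_n)$ and a copy $\zeta'$ of $\zeta$, independently of each other, the task and the training data. Experiments 0 and 1 use the shifts
\[
w^0=q_{\gamma,\zeta'},\qquad w^1=1+W\exp\{a_\gamma/W+ty-t^2/2\}.
\]
Both are at least one and are independent of the task. By \eqref{eq:W}, every exponent here and below is Gaussian with bounded mean and variance at each $x$. Hence $\E\norm{w^i}^2\le C$. Choose $B_0$ so that $\norm{w^i}\le B_0$ with probability at least $0.99$.

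In experiment 0, the test features have density proportional to $q=q_{\gamma,\zeta'}$. In experiment 1, their density is proportional to
\[
r=1+We^L,\qquad L=a_\gamma/W+t\xi .
\]
In that experiment put $\gamma_*=\gamma+\tau\Gamma^{1/4}g$ and $q=q_{\gamma_*,\zeta}=1+We^{L'}$. Since $\psi\xi=b_1^\top g+b_2^\top g+\psi\zeta$, we have
\begin{equation}\label{eq:LL}
L-L'=\tau\,b_2^\top g/W .
\end{equation}

\emph{Step 5: the experiments are close.} Let $\mathbf X'$ be the test sample. We compare $T^0=(g,\gamma,\zeta',\mathbf X')$ in experiment 0 with $T^1=(g,\gamma_*,\zeta,\mathbf X')$ in experiment 1. The Kullback--Leibler divergence between the laws of the first three entries is $\tau^2\tr\Gamma^{1/2}/2\le\tau^2/2$.

Given these entries, the test densities are proportional to $q$ and $r$. Let $H$ be the $L^2$ distance between the square roots of the normalized densities. Since $\int r\ge1$,
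\[
H^2\le4\int(\sqrt r-\sqrt q)^2\le4\int W(e^{L/2}-e^{L'/2})^2\le\tau^2\int\frac{(b_2^\top g)^2}W(e^L+e^{L'}).
\]
By \eqref{eq:W}, $\E H^2\le C\tau^2/m$ in experiment 1. The $m$-fold products are within $\sqrt m\,H$ in total variation. So the laws of $T^0$ and $T^1$ are within $C\tau$. Fix a universal $\tau$ that makes this at most $0.1$.

\emph{Step 6: a test.} Let $p=\int q\widehat\xi/\int q$ and $D=\widehat\theta-p$. The statistic $D$ is the same function of $T^i$ in both experiments.

In experiment 0, $D=(\widehat\theta-\theta)+\int q\zeta/\int q$. Since $q$ is independent of $\zeta$, the last term has mean absolute value at most $C\varrho$.

In experiment 1, put $N=\int r\ge1$. Tilting a normal distribution by $e^{ty}$ moves its mean by $t$, so $N\theta=\int r\xi+\int t(r-1)$. Since $\int q(\widehat\xi-p)=0$, we get
\[
D=(\widehat\theta-\theta)+\frac1N\int(1+\sigma^2)\,t(r-1)+\frac1N\int\big(r\zeta-\sigma^2t(r-1)\big)+\frac1N\int(r-q)(\widehat\xi-p).
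\]
For the third term, condition on $\gamma$ and apply \eqref{eq:stein1} with $v=w^1$ and $Z=\zeta$. Then $F=r$, $F'=t(r-1)$ and $c_U=\sigma^2$. So this term has mean absolute value at most $C\varrho$.

For the fourth term, \eqref{eq:LL} gives $|r-q|\le|b_2^\top g|(e^L+e^{L'})$, whose root mean square is at most $C|b_2(x)|$. Also $|p|\le\int q|\widehat\xi|$, so $\E p^2\le C$ by Minkowski's inequality. This term therefore has mean absolute value at most $C\int|b_2|\le Cm^{-1/2}$.

The second term is at least $\tau N^{-1}\int\psi e^L\ge\tau N^{-1}(J^*+\int\psi L)$. The variable $\int\psi L$ is centered Gaussian, and $\E N\le1+4\sqrt e<8$. So the second term is at least $\tau J^*/80$ with probability at least $0.4$.

Let $K=C(M+\varrho+m^{-1/2})$ with $C$ large. By Markov's inequality and the choice of $B_0$, in each experiment the remaining terms total at most $K$ in absolute value with probability at least $0.9$. Thus $D>K$ has probability at most $0.1$ in experiment 0. In experiment 1, $D\ge\tau J^*/80-K$ has probability at least $0.3$. Step 5 forces $\tau J^*/80\le2K$. With Steps 1 and 2, this gives $\calE\le CM$. \qed

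\section{Proofs of the Corollaries}
\subsection{Proof of Corollary~\ref{cor:translate}}
Call a function \emph{summable} if its Fourier coefficients, written $f[\omega]$, are absolutely summable. Suppose that $\eta_0$ agrees with a summable $f$ on an open set $O$. Choose balls $A$ and $A'$ with $A-A'\subset O$. For $\vartheta\in A'$, the function $\eta|_A$ lies in the RKHS whose features are the real and imaginary parts of $|f[\omega]|^{1/2}e^{2\pi i\omega\cdot x}$. So the task is not rough.

Conversely, suppose that the task is not rough. Take representers of least norm and shrink the sets involved. This gives sets $A,A'$ of positive measure and bounded measurable maps $\Phi,h$ with $\eta_0(x-\vartheta)=\ip{h(\vartheta)}{\Phi(x)}$ almost everywhere on $A\times A'$. Extend both maps by zero. For almost every $z$,
\[
\eta_0(z)\chi(z)=\int\ip{h(\vartheta)}{\Phi(z+\vartheta)}\,d\vartheta,\qquad \chi(z)=\int\one_{A'}(\vartheta)\one_A(z+\vartheta)\,d\vartheta .
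\]
Both integrals are summable by Parseval and Cauchy--Schwarz. The function $\chi$ is continuous, nonnegative and positive at some $z_0$. Add to it a smooth nonnegative function that vanishes near $z_0$ and makes the sum positive everywhere. By Wiener's lemma, the reciprocal of a nonvanishing summable function is summable. So $\eta_0$ agrees with a summable function near $z_0$.

For the last claim, let $\delta(\tY,\eta)=\sup_{y,\omega}|\rho_y[\omega]|$, with $\rho$ as in \eqref{eq:rho}. Given a random $\tY$, put $f(z)=\E\tY(z+\vartheta)$. The residual of the pair $(f,\eta_0)$ is $\E\rho(\cdot+\vartheta)$, so $\delta(f,\eta_0)\le\sup_{y,\omega}\E|\rho_y[\omega]|\le2\Delta(\tY)$. By Theorem~\ref{thm:main} and approximation in $L^2$, the infimum of $\delta(f,\eta_0)$ over real trigonometric polynomials is zero.

Let $\eta_n$ have Fourier coefficients $n^{-1}\sum_jY_je^{-2\pi i\omega\cdot X_j}$ for $|\omega|\le n$ and zero otherwise. Put $\epsilon_n=\sup_\omega|\eta_n[\omega]-\eta[\omega]|$. Hoeffding's inequality and the Fourier decay of H\"older functions show that $\E\epsilon_n^2$ decays polynomially in $n$.

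Let $\tY_n$ minimize $\delta(f,\eta_n)$ over real trigonometric polynomials with degree and $\sum_\omega|f[\omega]|$ at most $\log n$. Among the minimizers take the unique one of least $L^2$ norm. On this class, $|\delta(f,\eta_n)-\delta(f,\eta)|\le(1+\log n)\epsilon_n$. The class is translation invariant, so $\E\delta(\tY_n,\eta)^2\to0$. The rule commutes with translations. Hence each $\rho_y$ is a stationary field, and its Fourier coefficients are orthogonal. This gives $\E\ip{v_y}{\rho_y}^2\le\norm{v_y}_2^2\,\E\delta(\tY_n,\eta)^2$, and so $\Delta(\tY_n)\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:matern}}
Constants may now depend on $d$, $\beta$ and $\kappa$. Use the real Fourier basis $e_\omega$, where $\pm\omega$ index a cosine and a sine, and write $\xi_1=\sum_\omega\sqrt{\lambda_\omega}\gamma_\omega e_\omega$. Put
\[
\Sigma(R)=\sum_{|\omega|\le R}\sqrt{\lambda_\omega},\qquad Z_R=\sum_{|\omega|\le R}\gamma_\omega e_\omega .
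\]
Then $\Cov(Z_R(x),\xi_1(x))=\Sigma(R)$ for all $x$. For $R\ge1$, $\Sigma(R)$ is of order $R^{d/2-\beta}$, $\log(2R)$ and $1$ in the three cases. In all of them $R^{d/2-\beta}\le C\Sigma(R)$.

If $\beta>d/2$, then (v) fails. If $\beta\le d/2$, then Lemmas~\ref{lem:stein} and~\ref{lem:sample} with $Z=Z_R/\Sigma(R)$ give (ii). This proves the first claim. By Theorem~\ref{thm:finite}, it remains to show that $\calE\asymp1/\Sigma(R_*)$, where
\[
R_*=\min(R_n,R_m),\qquad R_n=n^{1/(2\beta+d)},\qquad R_m=m^{1/d}.
\]

\emph{Lower bound.} Expand $b=\sum_\omega b_\omega e_\omega$, where $b_\omega=\lambda_\omega(\mathbf K+I)^{-1/2}(e_\omega(X_i))_i$. Since $b_\omega^\top g$ is the posterior mean of $\sqrt{\lambda_\omega}\gamma_\omega$, we have $|b_\omega|^2\le\min(\lambda_\omega,2n\lambda_\omega^2)$. For every $u$, it follows that
\begin{align*}
\int u^\top b&\le\norm u_\op\big(\Sigma(R_n)+C\sqrt n\,R_n^{-2\beta}\big)\le C\,\Sigma(R_n)J(u),\\
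\int u^\top b&\le\norm u_\op\Sigma(R_m)+C\norm u_2R_m^{-\beta}\le C\,\Sigma(R_m)J(u).
\end{align*}
Since $1\le J(u)+\int u^\top b$, we get $J^*\ge c/\Sigma(R_*)$.

\emph{The posterior under a random design.} We claim that, with probability at least $1-C/n$,
\begin{equation}\label{eq:post}
\sup_x\sigma(x)\le CR_n^{-\beta},\qquad\varrho\le Cn^{-1/2}.
\end{equation}
The posterior standard deviation of a linear functional is its supremum over the functions $f=\sum_\omega f_\omega e_\omega$ with $\sum_\omega f_\omega^2/\lambda_\omega+\sum_if(X_i)^2\le1$. For such an $f$, the frequencies above $R_0=n^{1/(2\beta)}$ contribute at most $Cn^{-1/2}$ in supremum norm. So the remaining part of $f$ satisfies the same constraint with $C$ in place of $1$.

On the frequencies $|\omega|\le R_0$, let $\mathbf e(x)=(e_\omega(x))_\omega$ and $\mathbf D=\mathrm{diag}(n+1/\lambda_\omega)$. The matrices
\[
\mathbf D^{-1/2}\big(\mathbf e(X_i)\mathbf e(X_i)^\top+n^{-1}\mathrm{diag}(1/\lambda_\omega)\big)\mathbf D^{-1/2},\qquad i\le n,
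\]
are independent and positive semidefinite, and their means sum to $I$. Their norms are at most $l=2\tr\mathbf D^{-1}+1/n\le CR_n^{-2\beta}$. By the matrix Chernoff bound \citep{tropp}, their sum fails to dominate $I/2$ with probability at most the dimension times $e^{-1/(8l)}$. This is at most $C/n$. Outside that event, $\sum_{|\omega|\le R_0}(n+1/\lambda_\omega)f_\omega^2\le C$. Hence $\norm f_2\le Cn^{-1/2}$, and $\norm f_\infty\le CR_n^{-\beta}$ by Cauchy--Schwarz. This proves \eqref{eq:post}.

\emph{Upper bound.} Assume \eqref{eq:post}, and take $R=c_0R_*$ for a small constant $c_0$. If $R<1$, the choice $u=0$ gives $\calE\le2$, which suffices. Otherwise define $u_0$ by $u_0(x)^\top g=\E[Z_R(x)|g]$. Conditioning does not increase variances, so $\norm{u_0}_\op\le1$ and $|u_0|\le CR^{d/2}$. For $c_0$ small enough,
\[
u_0(x)^\top b(x)=\Sigma(R)-\Cov(Z_R(x),\zeta(x))\ge\Sigma(R)-Cc_0^\beta R^{d/2-\beta}\ge\Sigma(R)/2 .
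\]
Set $u=u_0/(u_0^\top b)$. Then $u^\top b=1$, and
\[
J(u)\le\frac{2+C(R^d/m)^{1/2}}{\Sigma(R)}\le\frac C{\Sigma(R_*)}.
\]
Finally, $\Sigma(R_*)\le CR_*^{d/2}\le C\sqrt n$, so $\varrho\le C/\Sigma(R_*)$ as well. \qed

\end{document}
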